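# Locating changes in a Gaussian process under a polynomial trend: the critical degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series made of a known number of stationary Gaussian pieces, possibly with long memory, is observed at $N$ instants. An arbitrary polynomial of degree less than $p$ has been added to it, with $p/N\to c$. To a change at time $\tau N$ whose highest affected frequency is $\Lambda$, we attach the threshold $2\sqrt{\tau(1-\tau)}\,\sin(\Lambda/2)$. If $c$ is below all the thresholds, an estimator that knows neither the degree nor the spectra locates every change with an error $O_P(1)$. If $c$ is above the threshold of a change, no estimator can guarantee an error $o(N)$ for that change. This lower bound assumes independent pieces whose spectra are positive and Lipschitz away from the origin. For independent fractional Gaussian noises the boundary is the circle $(2\tau-1)^2+c^2=1$. For one change in the first half of the record, with $p$ known and $0<c<1$, the minimax error up to this circle is of order $N^{1/3}$, or $N^{5/7}$ if the two spectra agree at frequency $\pi$. Finally, on a single stationary piece, the semi-parametric minimax rate for the memory parameter is $N^{-2/5}+(p/N)^2$.

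*Keywords:* Abrupt changes; Long-range dependence; Polynomial trend; Minimax lower bound; Wavelet analysis; Discrete Chebyshev polynomials.

## 1 Introduction

The heart rate of a runner drifts during a race, and one would like to date the changes in its fluctuations whatever the drift may be. With this motivation, Bardet and Kammoun [4] built a wavelet estimator of the instants at which the memory parameter of a Gaussian series changes. In their Section 2.5 they extend their results to series with a polynomial trend of fixed degree. They add that the degree need not be known, because all the moments of the Lemarié–Meyer wavelet vanish.

On a finite record this robustness must stop somewhere, since every sequence of length $N$ is a polynomial of degree less than $N$. We determine where it stops, for all possible estimators. The answer depends on the position of the change.

The principle is the following. Near the instant $xN$, polynomials of degree less than $cN$ can imitate the oscillations whose frequency $\lambda$ satisfies
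$$2\sqrt{x(1-x)}\,|\sin(\lambda/2)|<c,$$
and no others. Removing the trend therefore acts as a high-pass filter whose cut-off rises towards both ends of the record. A change can be dated if it modifies the spectrum above the local cut-off. Three results make this precise.

1. **The threshold** (Theorem 2.1). Below an explicit value of $p/N$, a known number of changes are located with an error $O_P(1)$. The degree and the spectra are unknown, and the dependence between the pieces is arbitrary. Above this value, for independent pieces with regular spectra, no error $o(N)$ can be guaranteed.
2. **The critical window** (Theorem 2.2). Take one change in the first half of the record, a known degree, and two spectra whose difference behaves like a power at frequency $\pi$. We find the order of the minimax error as the change approaches the threshold, again for independent regular pieces.
3. **The memory parameter** (Theorem 2.3). On one stationary piece, the usual rate $N^{-2/5}$ survives exactly when $p=O(N^{4/5})$, and not knowing $p$ does not affect the rate.

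For example, the long-memory simulations of [4] place a change between two fractional Gaussian noises at $\tau=3/4$. For independent pieces, the critical degree of that change is asymptotically $(\sqrt3/2)N\approx0.866N$.

Without a trend, errors $O_P(1)$ were obtained by Lavielle and Ludeña [12] for parametric spectra, and by Ben Hariz, Wylie and Zhang [5] for a change of marginal law. In the semi-parametric long-memory model, the error stated in [4] is $N^{3/5+\kappa}$ for any $\kappa>0$. Bardet and Guenaizi [3] reach nearly $N^{3/5}$ for linear processes with a local Whittle contrast. More general changes of spectrum are studied in [7] and [14].

Robustness of memory estimators is known for polynomials of fixed degree [1], for smooth trends [11] and for low-frequency contamination [10]. The rate $N^{-2/5}$ and the pair of spectra used to prove its optimality come from Giraitis, Robinson and Samarov [8]. We know of no earlier upper or lower bound for dating a change of spectrum under a trend of growing degree and unrestricted size.

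The circle itself is familiar in approximation theory. It bounds the saturated regions of the discrete Chebyshev polynomials: see Rakhmanov [15], and Baik *et al.* [2] for the local asymptotics and the Airy scale $N^{1/3}$. Our proofs do not use these asymptotics. We study the projection on polynomials through a difference operator, an idea used by Borodin and Olshanski [6] for random partitions. Our treatment of the unknown degree is a variant of the adaptation methods of Lepski [13] and of Goldenshluger and Nemirovski [9].

Section 2 contains the assumptions, the estimator and the theorems. Section 3 applies them to long-memory and self-similar models. The proofs are in Section 4.

## 2 Main results

### 2.1 Notations and assumptions

Time intervals are intervals of integers. For $0\le q\le N$, let $\mathcal P_q\subset\mathbb R^N$ be the space of polynomials of degree less than $q$ on $\{1,\dots,N\}$. Let $\Pi_q$ be the orthogonal projection on $\mathcal P_q^\perp$. The observations are
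$$Y_t=P(t)+X_t,\qquad t=1,\dots,N,\qquad P\in\mathcal P_p .$$
Both $p$ and $P$ may depend on $N$, and no bound is imposed on $P$.

The change instants are $0=k_0<k_1<\dots<k_m<k_{m+1}=N$, where $m$ is fixed and known. On $I_j=(k_j,k_{j+1}]$ we have $X_t=X^{(j)}_t$. Each $X^{(j)}$ is a centered stationary Gaussian sequence with
$$\mathbb E X^{(j)}_0X^{(j)}_t=\int_{-\pi}^{\pi}e^{it\lambda}f_j(\lambda)\,d\lambda .$$
The densities $f_j$ are even, $2\pi$-periodic and do not depend on $N$.

**Assumption S.** For some $F\geq1$ and all $j$, we have $\int_{-\pi}^\pi f_j\le F$ and $|\lambda|f_j(\lambda)\le F$ for $0<|\lambda|\le\pi$.

Assumption S says nothing about the joint law of the pieces. The next assumption is used only for lower bounds.

**Assumption R.** The sequences $X^{(j)}$ are independent. Each $f_j$ is positive and Lipschitz on $[\delta,\pi]$ for every $\delta>0$.

Let $\Lambda_j$ be the smallest $\Lambda\in[0,\pi]$ such that $f_{j-1}=f_j$ almost everywhere on $(\Lambda,\pi]$. Given $0<\tau_1<\dots<\tau_m<1$, put
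$$s(x,\lambda)=4x(1-x)\sin^2(\lambda/2),\qquad c_j=\sqrt{s(\tau_j,\Lambda_j)}=2\sqrt{\tau_j(1-\tau_j)}\,\sin(\Lambda_j/2).$$

Call $\psi$ a *window* if $\widehat\psi(\xi)=\int\psi(x)e^{-ix\xi}dx$ is real, even, $C^\infty$ and compactly supported in $(-\pi,\pi)$. For a scale $a\ge1$ and a central frequency $\lambda_0$, define
$$\phi_t(u)=a^{-1/2}\,\psi\Big(\frac{u-t}{a}\Big)e^{i\lambda_0(u-t)},\qquad u\in\mathbb Z. \tag{1}$$
The *band* of $\phi_t$ is $\lambda_0+a^{-1}\operatorname{supp}\widehat\psi$. Sequences on $\mathbb Z$ are restricted to $\{1,\dots,N\}$ before a projection or a scalar product is applied.

For $\lambda_0\in\{0,\pi\}$ the sequence $\phi_t$ is real, and we use the squared coefficients of the detrended series,
$$Z_t=\langle\Pi_qY,\phi_t\rangle^2 .$$
Given an interval $G$ and an integer $n\le|G|/2$, let $\widehat\mu_-$ and $\widehat\mu_+$ be the averages of $Z_t$ over the first and the last $n$ points of $G$. Put $\widehat\Delta=\widehat\mu_+-\widehat\mu_-$ and
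$$\widehat k(G)=\operatorname*{Argmin}_{t\in G}\ \widehat\Delta\sum_{u\in G,\ u\le t}\Big(Z_u-\frac{\widehat\mu_-+\widehat\mu_+}{2}\Big). \tag{2}$$

### 2.2 Estimation of the change instants

For all rationals $0<r_1<r_2<r_3<r_4<\pi$, choose a window with $\mathbf 1_{[r_2,r_3]}\le\widehat\psi\le\mathbf 1_{[r_1,r_4]}$ on $[0,\infty)$. A *probe* is a triple $(\psi,\ell,\mathcal J)$ made of one of these windows, a rational level $\ell\in(0,1)$ and a closed real interval $\mathcal J\subset(0,1)$ with rational endpoints, such that
$$s>\ell^2\quad\text{on }\mathcal J\times\operatorname{supp}\widehat\psi .$$
A probe gives the statistics $Z_t$, $t\in N\mathcal J$, computed with $a=1$, $\lambda_0=0$ and $q=\lfloor\ell N\rfloor$.

Number the probes $i=1,2,\dots$, and let $K_i\ge1$ be the constant of Lemma 4.3 for probe $i$. It depends only on the probe and on $m$. We use the probes for which $2^iK_i\le\log N$, and we set $n=\lceil N^{3/4}\rceil$ and $\zeta=N^{-1/10}$.

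*Step 1.* Flag the pair $(i,t)$ if $(t-n,t+n]\subset N\mathcal J_i$ and the averages of the statistics of probe $i$ over $(t-n,t]$ and $(t,t+n]$ differ by more than $2\zeta$. Go through the flagged pairs from the highest level to the lowest. Retain $t$ if it is more than $2n$ away from all the instants already retained. Stop when $m$ instants have been retained, and call them $\widetilde k_1<\dots<\widetilde k_m$. If there are fewer, return any value.

*Step 2.* Let $G_j=(\widetilde k_j-2n,\widetilde k_j+2n]$. Each probe with $G_j\subset N\mathcal J_i$ and $|\widehat\Delta|\ge4\zeta$ on $G_j$ gives a closed real interval $C_{ij}$. Its center is $\widehat k(G_j)$ and its radius is $1+(2^{i+2}K_i/|\widehat\Delta|)^3$.

*Step 3.* Start from $\widetilde k_j$ and go through the intervals $C_{ij}$ from the lowest level to the highest. Each time, move the current point to the nearest point of the interval. The final point, rounded, is $\widehat k_j$.

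Probes of too low a level may be corrupted by the trend. The orders chosen in Steps 1 and 3 make them harmless without identifying them. The construction is meant to show what is attainable, and its constants are not tuned for practice.

**Theorem 2.1.** *Let Assumption S hold and let $p/N\to c\in[0,1]$.*

*(i) Suppose that $c<\min_jc_j$. For all change instants with $k_j/N\to\tau_j$, all trends $P_N\in\mathcal P_p$ and all joint laws of the pieces,*
$$\max_{1\le j\le m}|\widehat k_j-k_j|=O_P(1).$$

*(ii) Suppose that Assumption R holds and that $c>c_j$ for some $j$. Let $\check k$ be any estimator, which may use $p$, the spectra and the other instants $k_i=\lfloor N\tau_i\rfloor$, $i\ne j$. For every positive sequence $r_N=o(N)$, there are instants $k_j$ with $k_j/N\to\tau_j$ and trends $P_N\in\mathcal P_p$ such that*
$$\mathbb P\big(|\check k-k_j|\le r_N\big)\longrightarrow0 .$$

### 2.3 A change close to the threshold

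Let $m=1$, and suppose that for some $\nu\ge0$ and $b\neq0$,
$$f_1(\pi-\theta)-f_0(\pi-\theta)\sim b\,\theta^{\nu}\qquad(\theta\downarrow0). \tag{3}$$
Then $\Lambda_1=\pi$, and the threshold is reached when $4k_1(N-k_1)=p^2$. For a sequence $0\le\varepsilon_N\to0$, define
$$\mathcal K_N=\big\{k\le N/2:\ 4k(N-k)\ge p^2+\varepsilon_NN^2\big\},\qquad h_N=\min\Big(\varepsilon_N^{-\nu-1/2},\ N^{\frac{2\nu+1}{2\nu+3}}\Big).$$
The restriction $k\le N/2$ selects one of the two symmetric critical points.

**Theorem 2.2.** *Let Assumption S and (3) hold, and let $p/N\to c\in(0,1)$.*

*(i) For every $\alpha>0$ there are a constant $C$ and an estimator $\check k$ such that, whatever the joint law of the pieces,*
$$\limsup_{N\to\infty}\ \sup_{k_1\in\mathcal K_N,\ P\in\mathcal P_p}\mathbb P\big(|\check k-k_1|>Ch_N\big)\le\alpha .$$
*This estimator uses $p$ and $\varepsilon_N$. It depends on the spectra only through $\nu$, $F$ and a lower bound for $|b|$.*

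*(ii) If Assumption R also holds, then*
$$\liminf_{N\to\infty}\ \inf_{\check k}\ \sup_{k_1\in\mathcal K_N,\ P\in\mathcal P_p}\mathbb P\big(|\check k-k_1|\ge h_N/2\big)>0,$$
*where the infimum is over all estimators, including those that know $p$, $f_0$ and $f_1$.*

When (i) and (ii) both hold, we say that the minimax error is of order $h_N$.

### 2.4 Estimation of the memory parameter

Let $m=0$ and fix $\eta\in(0,1/2]$. Let $\mathcal F$ be the class of spectral densities $f(\lambda)=|\lambda|^{-D}f^*(\lambda)$ on $[-\pi,\pi]$ such that
$$0\le D\le1-\eta,\qquad \eta\le f^*(0)\le1/\eta,\qquad |f^*(\lambda)-f^*(0)|\le\lambda^2/\eta .$$

**Theorem 2.3.** *Uniformly in $N\geq 4$ and $0\le p\le N$, with constants depending only on $\eta$,*
$$\inf_{\widehat D}\ \sup_{f\in\mathcal F,\ P\in\mathcal P_p}\mathbb E|\widehat D-D|\ \asymp\ N^{-2/5}+(p/N)^2 .$$
*The upper bound is attained by an estimator that does not depend on $p$.*

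## 3 Applications

### 3.1 Piecewise long-memory processes

Assumption LRD$(D)$ of [4] requires $f=|\lambda|^{-D}f^*$ with $0<D<1$, $f^*(0)>0$ and $|f^*(\lambda)-f^*(0)|\le C\lambda^2$. It implies Assumption S.

**Corollary 3.1.** *If the pieces satisfy LRD$(D_j)$ with $D_j\ne D_{j-1}$, and if $p=o(N)$, the conclusion of Theorem 2.1(i) holds. Conversely, let $p/N\to c>0$, $\tau_1\in(0,1)$ and $0<D_0<D_1<1$. There are two independent pieces satisfying LRD$(D_0)$ and LRD$(D_1)$ for which the conclusion of Theorem 2.1(ii) holds.*

So for this class as a whole, the fixed degree of [4] can be replaced by any degree $o(N)$, and by no positive fraction of $N$.

### 3.2 Piecewise fractional Gaussian noise and fractional Brownian motion

**Corollary 3.2.** *Let $m=1$, and let the pieces be independent fractional Gaussian noises with Hurst parameters $H_0\ne H_1$ in $(0,1)$ and arbitrary positive variances. Let $p/N\to c$.*

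*The conclusion of Theorem 2.1(i) holds if $(2\tau_1-1)^2+c^2<1$, and that of Theorem 2.1(ii) holds if $(2\tau_1-1)^2+c^2>1$. If $0<c<1$ and $p$ is known, the minimax error over $\mathcal K_N$ is of order*
$$\min(\varepsilon_N^{-1/2},N^{1/3})\ \text{ if }f_0(\pi)\ne f_1(\pi),\qquad \min(\varepsilon_N^{-5/2},N^{5/7})\ \text{ if }f_0(\pi)=f_1(\pi).$$

By differencing, the same statements hold for two independent fractional Brownian motions joined continuously and observed at $0,\dots,N$ with a trend of degree at most $p$. No bound on $|H_1-H_0|$ is needed. The variant in [4], where each piece restarts from zero, is not treated here, and neither is the locally fractional model.

## 4 Proofs

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The symbol $\mathbf 1_I$ denotes both an indicator and the corresponding diagonal projection. Put $e_\lambda(u)=e^{i\lambda u}$, and let $T(f)=\int_{-\pi}^\pi f(\lambda)e_\lambda e_\lambda^*\,d\lambda$ be the Toeplitz matrix of $f$. Parseval's identity and the triangle inequality give
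$$\|\mathbf 1_IT(f)\mathbf 1_I\|_{HS}^2\le2\pi|I|\int f^2, \tag{4}$$
$$\|\Pi_p\mathbf 1_IT(f)\mathbf 1_{I'}\Pi_p\|_{HS}\le\int|f(\lambda)|\,\|\Pi_p\mathbf 1_Ie_\lambda\|\,\|\Pi_p\mathbf 1_{I'}e_\lambda\|\,d\lambda . \tag{5}$$

Five lemmas precede the proofs of the theorems. The first describes the action of detrending on the functions (1).

**Lemma 4.1.** *Fix a window $\psi$, $\gamma>0$ and an integer $M\ge1$. Let $1\le t\le N$, $0\le q\le N$ and $g\ge\gamma(a^{-1}|\sin\lambda_0|+a^{-2})$. With $C=C(\psi,\gamma,M)$:*

*(a) if $s(t/N,\cdot)\ge(q/N)^2+g$ on the band of $\phi_t$, then $\|\phi_t-\Pi_q\phi_t\|\le C\,(a/(Ng))^M$;*

*(b) if $s(t/N,\cdot)\le(q/N)^2-g$ on the band of $\phi_t$, then $\|\Pi_q\phi_t\|\le C\,(a/(Ng))^M$.*

*Proof of Lemma 4.1.* Put $\omega(u)=u(N-u)/N^2$ and
$$(Ay)(u)=\omega(u)\big(y(u)-y(u+1)\big)+\omega(u-1)\big(y(u)-y(u-1)\big).$$
Since $\omega(0)=\omega(N)=0$, the values of $Ay$ on $\{1,\dots,N\}$ depend only on those of $y$, and $A$ acts there as a symmetric matrix. It maps $u^r$ to $r(r+1)N^{-2}u^r$ plus terms of lower degree. Hence it preserves $\mathcal P_q$ and $\mathcal P_q^\perp$. Its eigenvalues are at most $(q/N)^2$ on the first space and at least $(q/N)^2$ on the second.

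Let $Q=\mathrm{Id}-\Pi_q$ in case (a) and $Q=\Pi_q$ in case (b). For $\lambda$ in the band and $s_0=s(t/N,\lambda)$, it follows that
$$\|Qy\|\le g^{-L}\|(A-s_0)^Ly\|\qquad\text{for all }y\text{ and all integers }L\ge1. \tag{6}$$

Since $\|\phi_t\|\le C$, we may assume $Ng\ge a$. Necessarily $g\le1$. Put $w=\sqrt{aNg}\in[a,N]$ and $\rho=a/w=w/(Ng)\le1$. For $\chi\in C_c^\infty(\mathbb R)$, let
$$U_\lambda\chi(u)=\chi\big((u-t)/w\big)e^{i\lambda(u-t)},\qquad \chi_\pm(x)=\chi(x\pm1/w).$$
As $s_0=\omega(t)(2-2\cos\lambda)$, a direct computation gives $(A-s_0)U_\lambda\chi=U_\lambda\chi_1$ with
$$\chi_1=-\omega(t)\big[\cos\lambda\,(\chi_++\chi_--2\chi)+i\sin\lambda\,(\chi_+-\chi_-)\big]+\sum_\pm\beta_\pm\,(\chi-e^{\pm i\lambda}\chi_\pm).$$
Here $\beta_+(x)=\omega(t+wx)-\omega(t)$ and $\beta_-(x)=\omega(t+wx-1)-\omega(t)$ are quadratic polynomials with coefficients $O(w/N)$.

The support of $\chi_1$ lies within distance $1$ of that of $\chi$. On the band, $|\sin\lambda|\le|\sin\lambda_0|+\pi/a$. Therefore, with constants depending on $r$, $\gamma$ and a bound for the support,
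$$\|\chi_1\|_{C^r}\le C\Big(\frac1{w^2}+\frac{|\sin\lambda|}{w}+\frac wN\Big)\|\chi\|_{C^{r+2}}\le C\rho g\,\|\chi\|_{C^{r+2}} .$$
Fix $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Iterating $L$ times and using (6), we get $\|QU_\lambda\chi\|\le C\sqrt w\,\rho^L$ on the band.

By Fourier inversion,
$$\chi\big((\cdot-t)/w\big)\,\phi_t=\frac{a^{-1/2}}{2\pi}\int\widehat\psi(\xi)\,U_{\lambda_0+\xi/a}\chi\;d\xi,$$
so the image of this vector under $Q$ has norm at most $C\rho^{L-1/2}$. The rest of $\phi_t$ is supported in $|u-t|\geq w$, and has norm at most $C\rho^L$ because $\psi$ is a Schwartz function. Take $L=2M+1$ and note that $\rho^2=a/(Ng)$. $\square$

**Lemma 4.2.** *Let $I\subset\{1,\dots,N\}$ be an interval, $a\ge1$ and $g\ge\gamma(a^{-1}|\sin\lambda|+a^{-2})$. Suppose that $s(t/N,\lambda')\le(q/N)^2-g$ for all $t\in I$ and $|\lambda'-\lambda|\le1/a$. Then, with $C=C(\gamma,M)$,*
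$$\|\Pi_q\mathbf 1_Ie_\lambda\|\le C\sqrt a+CN\,(a/(Ng))^M .$$
*In particular, for each $\delta>0$ and every interval $I$,*
$$\|\Pi_q\mathbf 1_Ie_\lambda\|\le C_\delta\qquad\text{if }q/N\ge2\delta\text{ and }|\lambda|\le\delta. \tag{7}$$

*Proof of Lemma 4.2.* Take a window with $\widehat\psi(0)=1$ and $\operatorname{supp}\widehat\psi\subset[-1,1]$. By Poisson summation, $\Phi(u)=a^{-1}\psi(u/a)$ has sum $1$ over $\mathbb Z$. Hence $|\mathbf 1_I-\mathbf 1_I*\Phi|\le C(1+d/a)^{-2}$ at distance $d$ from the endpoints of $I$, and this difference has norm at most $C\sqrt a$.

With $\lambda_0=\lambda$ in (1), we have $(\mathbf 1_I*\Phi)e_\lambda=a^{-1/2}\sum_{t\in I}e^{i\lambda t}\phi_t$. Lemma 4.1(b) applies to each term. For (7), take $a=1/\delta$, $g=3\delta^2$ and $M=1$. $\square$

For $\lambda_0\in\{0,\pi\}$, put $W_t^{(j)}=\sum_{u\in\mathbb Z}\phi_t(u)X_u^{(j)}$. This stationary Gaussian sequence has spectral density $a\,\widehat\psi^2(a(\lambda-\lambda_0))f_j(\lambda)$ on $|\lambda-\lambda_0|\le\pi$. Thus, for every interval $G$,
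$$\mu_j:=\mathbb E(W_t^{(j)})^2=\int\widehat\psi^2(\xi)f_j(\lambda_0+\xi/a)\,d\xi,\qquad \operatorname{Var}\sum_{t\in G}(W_t^{(j)})^2\le4\pi a|G|\int\widehat\psi^4(\xi)f_j^2(\lambda_0+\xi/a)\,d\xi. \tag{8}$$

We use the statistics $Z_t$, $t\in J$, in two settings.

* **(A)** They come from a probe with $\lfloor\ell N\rfloor\ge p$, and $J=N\mathcal J\cap\mathbb Z$.
* **(B)** We have $q=p$, $p/N\to c\in(0,1)$, $\lambda_0=\pi$, $\operatorname{supp}\widehat\psi\subset[-1,1]$, $a\to\infty$ and $a\le N^{1/3}$. Moreover $J=[t_-,t_+]$, where $t_+/N\to1/2$ and $t_-$ is the smallest $t$ with $4t(N-t)\ge p^2+N^2a^{-2}$.

Let $j(t)$ be the index of the piece containing $t$. For an interval $G\subset J$, an instant $k\in J$ and $h\ge a$, put
$$S(G)=\sum_{t\in G}(Z_t-\mu_{j(t)}),\qquad \Xi(k,h)=\max_{t\in J}\frac{\big|S\big((k\wedge t,k\vee t]\big)\big|}{\max(1,|t-k|/h)^{2/3}} .$$

**Lemma 4.3.** *Under Assumption S there is $K\ge1$ such that, for all $n\geq1$ and $x>0$,*
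$$\mathbb E|S(G)|\le FK\big(a+\sqrt{a|G|}\big),\qquad \mathbb E\,\Xi(k,h)\le FK\sqrt{ah},$$
$$\mathbb P\Big(\max_{|G|=n}|S(G)|>x\Big)\le K\Big(\frac{Fa}{x}+\frac{F^4Na^2n^2}{x^4}\Big).$$
*In setting (A), $K$ depends only on the probe and on $m$. In setting (B), it depends only on $\psi$, $c$ and $m$, and the bounds hold for large $N$.*

*Proof of Lemma 4.3.* By scaling, assume $F=1$. Write $W_t=W_t^{(j(t))}$. We first show that
$$\mathbb E\sum_{t\in J}|Z_t-W_t^2|\le Ca. \tag{9}$$
The trend is removed exactly, so $Z_t=(\langle X,\phi_t\rangle-\langle X,v_t\rangle)^2$ with $v_t=\phi_t-\Pi_q\phi_t$. The $\mu_j$ are bounded. By the Cauchy–Schwarz inequality, it suffices to prove that each of the sequences $\|\langle X,\phi_t\rangle-W_t\|_2$ and $\|\langle X,v_t\rangle\|_2$ is bounded and has sum at most $Ca$ over $J$. For a summable sequence $y$, Assumption S gives
$$\Big\|\sum_uy_uX_u^{(j)}\Big\|_2\le C_\delta\Big(\|y\|+\sup_{|\lambda|\le\delta}\Big|\sum_uy_ue^{i\lambda u}\Big|\Big). \tag{10}$$

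Let $d_t=\min_{0\le j\le m+1}|t-k_j|$. The difference $\langle X,\phi_t\rangle-W_t$ is a signed sum of at most $m+2$ terms $\sum_{u\in G}\phi_t(u)X_u^{(j)}$, where $G$ is an interval or a half-line at distance at least $d_t$ from $t$. Each term has $L^2$ norm at most $C(1+d_t/a)^{-2}$. In setting (A) this follows from the triangle inequality. In setting (B) it follows from (10) with $\delta=1$ and summation by parts, since the partial sums of $(-1)^ue^{i\lambda u}$ are bounded for $|\lambda|\le1$. This settles the first sequence.

For the second sequence in setting (A), Lemma 4.1 gives $\|\langle X,v_t\rangle\|_2\le C\sqrt N\|v_t\|\le C/N$.

In setting (B), we have $s(x,\lambda)\ge4x(1-x)-1/(4a^2)$ on the band. By concavity of $x(1-x)$, Lemma 4.1(a) applies with
$$g=\tfrac34a^{-2}+\tfrac12(1-c^2)(t-t_-)/N .$$
Since $Na^{-2}\ge a$, it yields $\|v_t\|\le C(1+(t-t_-)/a)^{-2}$.

It remains to deal with a possible pole of the spectra. Put $q'=\lfloor p/2\rfloor$. The vector $v_t-\Pi_{q'}v_t$ equals $\phi_t-\Pi_{q'}\phi_t$, whose norm is at most $CN^{-2}$ by Lemma 4.1(a) with $g$ of order one. By (7), for $|\lambda|\le c/6$,
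$$|\langle v_t,\mathbf 1_{I_j}e_\lambda\rangle|\le\|v_t\|\,\|\Pi_{q'}\mathbf 1_{I_j}e_\lambda\|+CN^{-3/2}\le C(\|v_t\|+N^{-3/2}).$$
Applying (10) on each piece gives $\|\langle X,v_t\rangle\|_2\le C(\|v_t\|+N^{-3/2})$. This proves (9).

Now let $S^0(G)=\sum_{t\in G}(W_t^2-\mu_{j(t)})$. The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. Splitting $G$ among the pieces and using (8), we obtain $\|S^0(G)\|_4\le C\sqrt{a|G|}$. Together with (9), Markov's inequality and a union bound, this proves the first and third claims.

An interval of length at most $2^r$ with one end at $k$ is a union of dyadic blocks counted from $k$, with at most one block of each length. Hence
$$\Big\|\max_{|t-k|\le2^r}\big|S^0\big((k\wedge t,k\vee t]\big)\big|\Big\|_4\le C\sum_{l=0}^r2^{(r-l)/4}\sqrt{a2^l}\le C\sqrt{a2^r}.$$
Summing over the ranges $|t-k|\le2^ih$ gives $\mathbb E\,\Xi(k,h)\le Ca+C\sum_{i\ge0}2^{-2i/3}\sqrt{a2^ih}\le C\sqrt{ah}$. $\square$

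**Lemma 4.4.** *Let $k_j\in G\subset J\cap(I_{j-1}\cup I_j)$ and $\widehat\Delta\ne0$. If $|\widehat\mu_+-\mu_j|\le|\widehat\Delta|/4$, then*
$$\widehat k(G)-k_j\le h\max\Big\{1,\Big(\frac{4\,\Xi(k_j,h)}{h|\widehat\Delta|}\Big)^3\Big\}.$$
*If $|\widehat\mu_--\mu_{j-1}|\le|\widehat\Delta|/4$, the same bound holds for $k_j-\widehat k(G)$.*

*Proof of Lemma 4.4.* Divide the contrast in (2) by $|\widehat\Delta|$. Under the first condition, its increment from $k_j$ to $t>k_j$ is at least $(t-k_j)|\widehat\Delta|/4-|S((k_j,t])|$. At $t=\widehat k(G)$ this increment is not positive. So if $y=(\widehat k(G)-k_j)/h\geq1$, then $yh|\widehat\Delta|/4\le\Xi(k_j,h)\,y^{2/3}$. The other side is symmetric. $\square$

For the lower bounds, the trend is drawn at random. If $X\sim\mathcal N(0,\Sigma)$ and $P$ is an independent centered Gaussian vector with covariance $v(\mathrm{Id}-\Pi_p)$, then $P\in\mathcal P_p$ and $Y$ has law
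$$Q^v_\Sigma=\mathcal N\big(0,\Sigma+v(\mathrm{Id}-\Pi_p)\big).$$
An error probability under $Q_\Sigma^v$ is an average of error probabilities over deterministic trends.

We use two standard inequalities for the Kullback–Leibler divergence $\mathrm{KL}$, found in [16, Chapter 2].

* If $\mathrm{KL}(Q,Q')\le C$, the two error probabilities of any test between $Q$ and $Q'$ have sum at least $e^{-C}/2$.
* If $L$ laws have pairwise divergences at most $C$, the average probability of identifying the true one is at most $(C+\log2)/\log L$ (Fano's inequality).

**Lemma 4.5.** *(a) Let $\Sigma,\Sigma'$ be positive definite, with quadratic forms at least $\kappa\|y\|^2$ on $\mathcal P_p^\perp$. Then*
$$\limsup_{v\to\infty}\mathrm{KL}(Q^v_\Sigma,Q^v_{\Sigma'})\le\frac1{2\kappa^2}\|\Pi_p(\Sigma'-\Sigma)\Pi_p\|_{HS}^2 .$$

*(b) Let Assumptions S and R hold, and let $p/N\ge2\delta>0$. Let $\Sigma,\Sigma'$ be the covariance matrices of $X$ when $k_j=k$ and when $k_j=k'>k$, the other instants being the same. Put $I=(k,k']$. Then*
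$$\limsup_{v\to\infty}\mathrm{KL}(Q^v_\Sigma,Q^v_{\Sigma'})\le C\Big(1+\|\Pi_p\mathbf 1_IT(f_j-f_{j-1})\mathbf 1_I\Pi_p\|_{HS}^2\Big),$$
*and the same holds with $\Sigma$ and $\Sigma'$ exchanged. The constant depends only on $\delta$ and the spectra.*

*Proof of Lemma 4.5.* (a) Let $\Gamma,\Gamma'$ be the covariance matrices of the two laws and $E=\Sigma'-\Sigma$. The sum of the divergences in both directions is $\frac12\operatorname{tr}(\Gamma^{-1}E\,\Gamma'^{-1}E)$. By block inversion, $\Gamma^{-1}$ converges to the inverse of $\Pi_p\Sigma\Pi_p$ on $\mathcal P_p^\perp$, extended by zero on $\mathcal P_p$. This limit is at most $\Pi_p/\kappa$, and so is the limit of $\Gamma'^{-1}$. The claim follows.

(b) By independence,
$$\langle y,\Sigma y\rangle=\sum_i\int f_i(\lambda)\,|\langle y,\mathbf 1_{I_i}e_\lambda\rangle|^2d\lambda .$$
Without the factors $f_i$, the right side equals $2\pi\|y\|^2$. For $y\in\mathcal P_p^\perp$, (7) shows that a small fixed neighborhood of $\lambda=0$ contributes at most half of this total. Outside that neighborhood the $f_i$ are bounded below. So (a) applies with $\kappa$ independent of $N$ and of the instants.

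With $I^-=(k_{j-1},k]$ and $I^+=(k',k_{j+1}]$, we have
$$\Sigma'-\Sigma=\mathbf 1_IT(f_{j-1}-f_j)\mathbf 1_I+V+V^*,\qquad V=\mathbf 1_{I^-}T(f_{j-1})\mathbf 1_I-\mathbf 1_IT(f_j)\mathbf 1_{I^+}.$$
Write each density as $f(|\lambda|\vee\delta)$ plus an integrable function supported in $[-\delta,\delta]$. The first part is Lipschitz on the circle, so its Fourier coefficients $r(n)$ satisfy $\sum_{n\ge1}n\,r(n)^2<\infty$. This sum bounds the squared Hilbert–Schmidt norm of its Toeplitz block between two adjacent intervals. The second part is handled by (5) and (7). Thus $\|\Pi_pV\Pi_p\|_{HS}\le C$. $\square$

When this lemma is used, $v$ is chosen for each $N$ so large that the finitely many divergences involved exceed their bounds by at most $1$.

**Proof of Theorem 2.1.** (i) Call probe $i$ *clean* if $\lfloor\ell_iN\rfloor\ge p$. Clean probes have higher levels than all the others. Let $\Omega$ be the event that $|S(G)|\le n\zeta$ for every clean probe in use and every interval $G\subset N\mathcal J_i$ of length $n$. The constants $K_i$ of the probes in use have sum at most $\log N$. Lemma 4.3 therefore gives $\mathbb P(\Omega^c)\le CN^{-1/10}\log N\to0$. We work on $\Omega$, with $N$ large.

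Let $\Delta_{ij}=\int\widehat\psi_i^2(f_j-f_{j-1})$, which does not depend on $N$. We claim that for each $j$ there is a probe $i_j$ with
$$\ell_{i_j}>c,\qquad \tau_j\in\operatorname{int}\mathcal J_{i_j},\qquad \Delta_{i_jj}\ne0 .$$
Choose a rational $\ell\in(c,c_j)$. By the definition of $\Lambda_j$, the function $f_j-f_{j-1}$ is not almost everywhere zero on $O=\{\lambda\in(0,\pi):s(\tau_j,\lambda)>\ell^2\}$. Its integral over some rational interval $[r_2,r_3]\subset O$ is then nonzero. Taking $r_1,r_4$ close to $r_2,r_3$, and then a small interval $\mathcal J$ around $\tau_j$, proves the claim.

The probe $i_j$ is clean and in use, and $(i_j,k_j)$ is flagged. Conversely, every instant flagged by a clean probe is at distance less than $n$ from a change. These instants thus form $m$ groups, each of diameter less than $2n$, at mutual distances of order $N$. Step 1 examines them first and retains one instant in each group. Hence $|\widetilde k_j-k_j|<n$ for all $j$.

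Fix $j$. The first $n$ points of $G_j$ lie in $I_{j-1}$ and the last $n$ lie in $I_j$. In particular the probe $i_j$ gives an interval in Step 2. Consider any clean probe $i$ that gives an interval. Its two averages have errors at most $\zeta\le|\widehat\Delta|/4$. It follows that $\Delta_{ij}\ne0$ and $|\widehat\Delta|\ge\frac23|\Delta_{ij}|$.

Write $\Xi_i$ for $\Xi(k_j,1)$ computed with probe $i$, and put $\Xi_i=0$ if $k_j\notin N\mathcal J_i$. By Lemma 4.4, the center of $C_{ij}$ is within $1+(4\Xi_i/|\widehat\Delta|)^3$ of $k_j$. So $k_j\in C_{ij}$ unless $\Xi_i>2^iK_i$. By Lemma 4.3 this last event has probability at most $F2^{-i}$.

Given $\alpha>0$, choose $i^*\ge i_j$ with $F2^{-i^*}\le\alpha$. Outside an event of probability at most $\alpha$, all the clean intervals with $i>i^*$ contain $k_j$. The clean intervals with $i\le i^*$ lie entirely within distance
$$B=2+\max_{i\le i^*\text{ clean},\ \Delta_{ij}\ne0}\ \frac{6^3\big(\Xi_i^3+(2^iK_i)^3\big)}{|\Delta_{ij}|^3}$$
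of $k_j$, and $B=O_P(1)$.

In Step 3, the current point is within $B$ of $k_j$ once probe $i_j$ has been processed. All later probes are clean. Each later move goes either to an interval containing $k_j$, which cannot increase the error, or to an interval lying within $B$ of $k_j$. So $|\widehat k_j-k_j|\le B+1$ with probability at least $1-\alpha-o(1)$. As $\alpha$ is arbitrary, (i) follows.

(ii) Choose a small $\delta>0$ such that $s(x,\lambda')\le c^2-2\delta$ whenever $|x-\tau_j|\le\delta$ and $|\lambda'|\le\Lambda_j+\delta$. Apply Lemma 4.2 with $a=1/\delta$, $g=\delta$ and $M=1$. For large $N$, it gives $\|\Pi_p\mathbf 1_Ie_\lambda\|\le C$ for all $|\lambda|\le\Lambda_j$ and all intervals $I\subset N[\tau_j-\delta,\tau_j+\delta]$. The function $f_j-f_{j-1}$ vanishes almost everywhere outside these frequencies, so (5) gives
$$\|\Pi_p\mathbf 1_IT(f_j-f_{j-1})\mathbf 1_I\Pi_p\|_{HS}\le C\int|f_j-f_{j-1}|,$$
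whatever the length of $I$.

Take $L_N=\lfloor\sqrt{N/(r_N+1)}\rfloor\to\infty$ candidate values of $k_j$, starting at $\lfloor N\tau_j\rfloor$ and spaced by $\lfloor2r_N\rfloor+1$. They all equal $N\tau_j+o(N)$. By Lemma 4.5(b), the corresponding laws have uniformly bounded divergences. An estimate within $r_N$ of the true value identifies the candidate. By Fano's inequality, the probability of this event, averaged over the candidates and the trends, is at most $C/\log L_N$. The same bound then holds for some candidate and some trend. $\square$

**Proof of Theorem 2.2.** Put $\varepsilon_*=N^{-2/(2\nu+3)}$ and $\bar\varepsilon=\max(\varepsilon_N,\varepsilon_*)$. Then $h_N=\bar\varepsilon^{\,-\nu-1/2}$, and $1\le h_N\le N\bar\varepsilon$ for large $N$.

(i) Let $L\ge2$ be a constant to be chosen, and set
$$\varepsilon'=\max(\varepsilon_N,L\varepsilon_*),\qquad a=\sqrt{2/\varepsilon'},\qquad n=\lfloor N\varepsilon'/10\rfloor .$$
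Use setting (B) with $t_+=\lfloor N/2\rfloor+n$ and a window normalized by $\int\widehat\psi^2|\xi|^\nu d\xi=1$. Let $0<b_0\le|b|$, and now put $\zeta=b_0a^{-\nu}/8$. By (3) and (8), $|\mu_1-\mu_0|\ge6\zeta$ for large $N$. With $G=J$ in (2), define $\check k=\widehat k(J)$ if $|\widehat\Delta|\ge4\zeta$, and $\check k=t_-$ otherwise.

We have $n\asymp N/a^2$. By Lemma 4.3, the probability that $|S(G)|>n\zeta$ for the first or the last block $G$ of $n$ points of $J$ is at most
$$C\sqrt{a^{2\nu+3}/N}\le CL^{-3/4},$$
where $C$ does not depend on $L$. Choose $L$ to make this at most $\alpha/2$, and work on the complementary event. The last block lies in $I_1$, so $|\widehat\mu_+-\mu_1|\le\zeta$.

Put $h=a^{2\nu+1}\le Ch_N$. If $k_1\in J$, Lemma 4.3 gives $\mathbb E\,\Xi(k_1,h)\le Ca^{\nu+1}\le Ch\zeta$. Outside a further event of probability $\alpha/2$, the bound in Lemma 4.4 is therefore at most $Ch_N$ whenever $|\widehat\Delta|\ge4\zeta$.

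If the first block lies in $I_0$, then $|\widehat\mu_--\mu_0|\le\zeta$ and $|\widehat\Delta|\ge4\zeta$. Both halves of Lemma 4.4 apply, and $|\check k-k_1|\le Ch_N$.

Otherwise $k_1<t_-+n-1$. Since $4x(1-x)$ is $4$-Lipschitz and increasing on $[0,1/2]$, this gives $4k_1(N-k_1)<p^2+\varepsilon'N^2$. So $\varepsilon_N<\varepsilon'=L\varepsilon_*$. The slope of $4x(1-x)$ near $t_-/N$ is bounded below because $c<1$. Hence
$$|k_1-t_-|\le CN\varepsilon'\le C_Lh_N .$$
This settles the case $|\widehat\Delta|<4\zeta$. If $|\widehat\Delta|\ge4\zeta$, then $k_1\in J$, since otherwise both blocks would lie in $I_1$ and $|\widehat\Delta|\le2\zeta$. The first half of Lemma 4.4 bounds $\check k-k_1$, while $k_1-\check k\le k_1-t_-$. All these bounds are uniform in $k_1$ and $P$.

(ii) Let $k=\min\mathcal K_N$, $k'=k+\lceil h_N\rceil$ and $I=(k,k']$. For large $N$, $k'\in\mathcal K_N$. By Lemma 4.5(b) and the two-point inequality, it suffices to prove that
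$$\|\Pi_p\mathbf 1_IT(f_1-f_0)\mathbf 1_I\Pi_p\|_{HS}\le C. \tag{11}$$
Let $\theta$ denote the distance from $\lambda$ to $\pi+2\pi\mathbb Z$. For $t\in I$ we have $4t(N-t)\le p^2+13\bar\varepsilon N^2$. Also $\sin^2(\lambda/2)\le1-\theta^2/\pi^2$. So there are constants $C_0\ge1$ and $\gamma>0$ such that, with $\theta_0=C_0\sqrt{\bar\varepsilon}\to0$,
$$s(t/N,\lambda)\le(p/N)^2-\gamma\theta^2\qquad\text{for }t\in I\text{ and }\theta\ge\theta_0/2. \tag{12}$$

*Case $\nu>0$.* Split $f_1-f_0$ at $\theta=\theta_0$. By (3) and (4), the part $\theta\le\theta_0$ contributes a squared norm at most $C|I|\theta_0^{2\nu+1}\le C$.

For $\theta>\theta_0$, apply Lemma 4.2 with $a=2\pi/\theta$ and $g=\gamma\theta^2/4$. Since $N\theta^3\ge N^{2\nu/(2\nu+3)}$, a large $M$ gives $\|\Pi_p\mathbf 1_Ie_\lambda\|^2\le C/\theta$. By (5), this part contributes at most $C\int|f_1-f_0|\,\theta^{-1}d\lambda$, which is finite because $\nu>0$.

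*Case $\nu=0$.* We first show that
$$\|\Pi_p\mathbf 1_{\{t\}}\|^2\le C\theta_0\qquad\text{for }t\in I. \tag{13}$$
Take a window $\psi_0$ with $\mathbf 1_{[-1,1]}\le\widehat\psi_0\le\mathbf 1_{[-2,2]}$, and put $\Phi_a(u)=a^{-1}\psi_0((u-t)/a)(-1)^{u-t}$. Let $a_*$ be the largest power of two not exceeding $1/\theta_0$, so that $a_*^3\le N$. Then
$$\mathbf 1_{\{t\}}=(\mathbf 1_{\{t\}}-\Phi_1)+\sum_{a=1,2,4,\dots,a_*/2}(\Phi_a-\Phi_{2a})+\Phi_{a_*}.$$
The first term has the form (1) with scale $1$, central frequency $0$ and band in $\{\theta\ge1\}$. The term $\Phi_a-\Phi_{2a}$ is $a^{-1/2}$ times a function (1) with central frequency $\pi$, window $\psi_0-\frac12\psi_0(\cdot/2)$ and band in $\{\theta\ge1/(2a)\}$. The last term has norm at most $Ca_*^{-1/2}$. Lemma 4.1(b) with $M=1$ and (12) give
$$\|\Pi_p\mathbf 1_{\{t\}}\|\le\frac CN+C\sum_{a<a_*}a^{-1/2}\frac{a^3}{N}+Ca_*^{-1/2}\le Ca_*^{-1/2},$$
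where the sum is over powers of two. This is (13).

Hence $\|\Pi_p\mathbf 1_I\|_{HS}^2\le C|I|\theta_0\le C$. The restriction of $f_1-f_0$ to $|\lambda|>c/3$ is bounded, so its Toeplitz matrix has bounded operator norm, and its contribution to (11) is bounded. The restriction to $|\lambda|\le c/3$ is handled by (5) and (7). $\square$

**Proof of Theorem 2.3.** *Lower bound.* Put $\Lambda=\max(N^{-1/5},p/(2N))$ and $D_1=\Lambda^2/8$. Compare $f_0=1$ with $f_1=\max(1,\Lambda/|\lambda|)^{D_1}$. The function $f_1^*=\max(|\lambda|,\Lambda)^{D_1}$ satisfies $1/2\le f_1^*(0)\le1$ and
$$|f_1^*(\lambda)-f_1^*(0)|\le\pi D_1\log_+(|\lambda|/\Lambda)\le\lambda^2 .$$
So both densities belong to $\mathcal F$, with parameters $0$ and $D_1$. Both Toeplitz matrices are at least $2\pi\,\mathrm{Id}$.

If $\Lambda=N^{-1/5}$, then (4) gives $\|T(f_1-f_0)\|_{HS}^2\le CN\Lambda D_1^2\le C$.

Otherwise $p>2N^{4/5}$. For $|\lambda|\le\Lambda$, the Taylor polynomial of degree $p-1$ of $e_\lambda$ at $N/2$ has error at most $(p/4)^p/p!\le(e/4)^p$ on $[1,N]$. So $\|\Pi_pe_\lambda\|^2\le N(e/4)^{2p}\le C$, and (5) gives $\|\Pi_pT(f_1-f_0)\Pi_p\|_{HS}\le C$.

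In both cases, Lemma 4.5(a) and the two-point inequality bound the risk below by a constant times $D_1$.

*Upper bound.* Take $\lambda_0=0$ and a nonzero window with $\widehat\psi$ supported in $1\le|\xi|\le2$. For each power of two $a\le N^{1/5}$, put $q_a=\lfloor N/(10a)\rfloor$. For $a'\in\{a,2a\}$, let $V_{a'}$ be the average of $Z_t$ over $[N/4,3N/4]$, computed at scale $a'$ with $q=q_a$. Let $\widehat D_a$ be $\log_2(V_{2a}/V_a)$ truncated to $[0,1]$, and $0$ if this is undefined.

Suppose $q_a\ge p$. On both bands,
$$s(t/N,\lambda)\ge\frac{3}{16\pi^2a^2}\ge(q_a/N)^2+\frac1{200a^2}.$$
Since $a^3/N\le N^{-2/5}$, Lemma 4.1(a) and the decay of $\psi$ give $\|\langle\Pi_{q_a}Y,\phi_t\rangle-W_t^{(0)}\|_2\le C/N$. Put $\beta=f^*(0)\int\widehat\psi^2|\xi|^{-D}d\xi$. By (8), the ratio $V_{a'}/(\beta a'^D)$ differs from $1$ by a bias $O(a^{-2})$ and a random term of $L^1$ norm $O(\sqrt{a/N})$. Thanks to the truncation, it follows that
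$$|\widehat D_a-D|\le C_1a^{-2}+\xi_a,\qquad \xi_a\geq 0,\qquad\mathbb E\,\xi_a\le C\sqrt{a/N},$$
where $C_1$ depends only on $\eta$ and $\psi$.

Start from $0$ and go through the scales from the largest to the smallest. Each time, move to the nearest point of $[\widehat D_a-C_1a^{-2},\widehat D_a+C_1a^{-2}]$. The final point $\widehat D$ lies in $[0,1]$ and does not depend on $p$.

If $p>N/10$, the bound is trivial. Otherwise let $a_*$ be the largest scale in use with $q_{a_*}\ge p$. Then $a_*^{-2}\le C(N^{-2/5}+(p/N)^2)$. After this scale the error is at most $2C_1a_*^{-2}+\xi_{a_*}$. After each later move, the error is at most the larger of the previous error and the distance from $D$ to the interval, and this distance is at most $\xi_a$. Therefore
$$\mathbb E|\widehat D-D|\le2C_1a_*^{-2}+\sum_{a\le a_*}\mathbb E\,\xi_a\le C\big(N^{-2/5}+(p/N)^2\big).\qquad\square$$

**Proof of Corollary 3.1.** If $D_j\ne D_{j-1}$, then $\Lambda_j>0$, so $c_j>0=c$. For the converse, take $f_0=|\lambda|^{-D_0}$ and $f_1=|\lambda|^{-D_1}\max(|\lambda|,c)^{D_1-D_0}$. Independent pieces with these spectra satisfy LRD$(D_0)$, LRD$(D_1)$ and Assumption R. Moreover $\Lambda_1=c$, so $c_1\le\sin(c/2)<c$. $\square$

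**Proof of Corollary 3.2.** With $r=2H+1$, the spectral density of a fractional Gaussian noise is proportional to $\sin^2(\lambda/2)\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-r}$. Assumptions S and R therefore hold. With $z(r)=\sum_{n\ge0}(2n+1)^{-r}$, an expansion at $\pi$ gives
$$f(\pi-\theta)=f(\pi)\Big\{1+\Big(\frac{r(r+1)\,z(r+2)}{2\pi^2z(r)}-\frac14\Big)\theta^2+O(\theta^4)\Big\}.$$
The function $z$ is log-convex, so $z(r+2)/z(r)$ is nondecreasing. The coefficient of $\theta^2$ in the braces is thus strictly increasing in $H$. Hence (3) holds with $\nu=0$ if $f_0(\pi)\ne f_1(\pi)$, and with $\nu=2$ otherwise. In both cases $\Lambda_1=\pi$ and $c_1^2=1-(2\tau_1-1)^2$. Theorems 2.1 and 2.2 give the result. $\square$
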